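# Estimate-Then-Optimize under a Correct Shape Constraint: A Reversal of Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven stochastic optimization, a correct parametric model makes estimate-then-optimize (ETO) the best of three standard approaches. Its limiting regret is stochastically smaller than those of integrated-estimation-optimization (IEO) and sample average approximation (SAA). We ask what happens when the correct model is a shape constraint, and answer for the classical constraint that the density is nonincreasing. ETO moves from first place to last. For every distribution in the model, and every regular convex cost of a scalar decision whose marginal cost decreases in the outcome, the limiting regrets are stochastically ordered as IEO, then SAA, then ETO. The last comparison is strict at every regret level if the marginal cost varies on an interval where the density is flat, and is a tie otherwise. We give a sharp lower bound on the entire limiting distribution of ETO, attained by the newsvendor problem. With uniform demand, the three limiting means are in the ratio 1:2:3. Changing the estimator does not help: every cost-independent estimator with values in the model loses a factor of order $\log n$ to SAA on some instance, and this order is exact. With two or more random inputs and a strongly decreasing marginal cost, ETO loses the $1/n$ rate altogether.

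## 1. Introduction

We consider a decision maker who minimizes an expected cost and knows the underlying distribution only through data. SAA minimizes the empirical cost. ETO fits a model by maximum likelihood and optimizes under the fitted distribution. IEO selects the member of the model whose optimal decision has the least empirical cost.

Elmachtoub et al. (2023) rank these approaches by first-order stochastic dominance of the regret. When a smooth parametric model contains the truth, ETO is best and SAA is worst. When it does not, the order is reversed. This suggests that misspecification is what makes integration worthwhile.

Their theory allows constraints on the decision, but its parameter set is open, so no constraint on the *model* ever binds. Yet the knowledge that a decision maker trusts most is often an inequality, such as "larger demands are no more likely than smaller ones." The goal of this paper is to find out whether ETO keeps its advantage when the correct model is of this kind.

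Our main finding is that *under a correct monotone-density model, ETO is asymptotically never better than SAA or IEO, and is strictly worse at every regret level whenever the constraint has a first-order effect on it.* The result covers all convex mismatch costs, subject to the usual curvature condition.

Neither rates nor variances explain this. All three regrets are $O_P(1/n)$, and in the newsvendor problem the ETO decision can have a much smaller asymptotic variance than the SAA decision. The limiting error of ETO is a non-Gaussian integral of the concave majorant of a Brownian bridge. We prove that, after normalization, this integral is stochastically smallest when the integrating measure is a point mass, which is the newsvendor case.

We then give two generalizations. Section 5 replaces maximum likelihood by an arbitrary estimator in the model. Section 6 treats multivariate uncertainty, where the reversal needs no flat part in the density.

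## 2. Related Work

### 2.1. Statistical Comparisons in Data-Driven Optimization

Hu et al. (2022) show that ETO can converge faster than integrated methods in well-specified contextual linear optimization. Elmachtoub et al. (2025) extend the stochastic comparison to finite samples, and Lan et al. (2025) extend it to local misspecification. In both extensions, the advantage of IEO comes from misspecification. Lam (2021) and Lam and Wang (2026) study when empirical optimization can be improved.

Elmachtoub et al. (2023) list nonparametric models as a future direction. They expect the comparison to be settled by rates or, when rates agree, by asymptotic variances. Our univariate results fall outside both cases.

### 2.2. Shape-Constrained Estimation

The maximum likelihood estimator (MLE) of a monotone density is due to Grenander (1956). Its distribution function improves on the empirical one in the supremum norm (Marshall 1970), and the two are asymptotically equivalent under strict concavity (Kiefer and Wolfowitz 1976). Mukherjee and Sen (2019) study its plug-in efficiency in the sense of Bickel and Ritov (2003).

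The closest work concerns densities with flat parts. Carolan and Dykstra (2001), building on Groeneboom (1983), find the law of the Brownian concave majorant at one point. Carolan (2002) gives evidence that, for uniform data, the empirical distribution function has smaller pointwise mean squared error than its majorant. Jankowski (2014) derives the limit law of linear functionals and notes the sign of the bias for monotone ones. Beare and Fang (2017) prove the functional limit theorem.

Proposition 1 below adapts these limit theorems, and the newsvendor comparison of ETO with SAA can be read off from the one-point law. To our knowledge, the ordering for general costs, the extremality of the newsvendor, and the bound for all estimators are new.

In finite dimensions, order restrictions can stochastically improve the estimate of each normal mean (Kelly 1989). They can also worsen particular estimates (Lee 1988, Fernández et al. 1999). Our ordering holds over an entire model and an entire class of costs.

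## 3. Methodology and Preliminaries

Consider the problem
$$w^*\in\arg\min_{w\in\mathbb R}\ v(w,P),\qquad v(w,Q):=\mathbb E_Q[c(w,z)],$$
where $z\in[0,1]$ has an unknown distribution $P$, with density $f$ and distribution function $F$. We observe i.i.d. data $z_1,\dots,z_n$, with empirical measure $P_n$ and empirical distribution function $F_n$. The model $\mathcal M$ is the set of distributions on $[0,1]$ with a nonincreasing density. It is *well-specified* if $P\in\mathcal M$.

**Definition 1 (Regret).** The regret of $w$ is $R(w):=v(w,P)-v(w^*,P)$.

**Definition 2 (Stochastic dominance).** We write $X\preceq_{st}X'$ if $\mathbb P(X>x)\le\mathbb P(X'>x)$ for all $x$.

### 3.1. Data-Driven Approaches

**SAA.** The decision $\hat w^{SAA}$ minimizes $v(\cdot,P_n)$.

**ETO.** Let $\hat P_n$ be the MLE over $\mathcal M$. Its distribution function $\hat F_n$ is the least concave majorant of $F_n$. The decision $\hat w^{ETO}$ minimizes $v(\cdot,\hat P_n)$.

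**IEO.** Let $\mathcal W$ be the closure of the set of decisions that are optimal under some $Q\in\mathcal M$. The decision $\hat w^{IEO}$ minimizes $v(\cdot,P_n)$ over $\mathcal W$.

Ties are broken arbitrarily. Under the assumptions below, the minimizers exist with probability tending to one.

### 3.2. Notations

We write $Qu=\int u\,dQ$. The variable $N$ is standard normal, with density $\phi$, distribution function $\Phi$, and tail $\bar\Phi$. The process $B$ is a standard Brownian bridge, and $\hat B$ is its least concave majorant.

The variable $Y$ is independent of $N$ and has density $4x\bar\Phi(x)$ on $x>0$. Thus $\mathbb E[Y^2]=3/2$, and for $x>0$,
$$\mathbb P(Y>x)=2\bar\Phi(x)+2x\big(\phi(x)-x\bar\Phi(x)\big)>\mathbb P(|N|>x).\tag{1}$$

### 3.3. Basic Statistical Results on Limiting Distributions

**Assumption 1 (Cost).** The cost $c(w,z)$ is convex in $w$ and, for each $w$, bounded and measurable in $z$. The marginal cost $\psi_w(z):=\partial_w^+c(w,z)$ is nonincreasing in $z$.

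**Assumption 2 (Regularity).** The function $m(w):=P\psi_w$ vanishes at $w^*$ and has derivative $H>0$ there. Moreover, $\sigma^2:=\mathrm{Var}_P(\psi_{w^*})>0$.

A *flat* is a maximal open interval $I_j=(a_j,b_j)$ on which $f$ is a positive constant. There are at most countably many flats, and possibly none. For $t\in(0,1)$, put
$$\psi^{(j)}(t):=\sqrt{P(I_j)}\;\psi_{w^*}\big(a_j+t(b_j-a_j)\big).$$
Let $\mu_j:=-d\psi^{(j)}$, a finite measure on $(0,1)$, and let $\sigma_j^2$ be the variance of $\psi^{(j)}$ under the uniform law. The number
$$\gamma:=\sum\nolimits_j\sigma_j^2/\sigma^2\in[0,1]$$
is the share of the variance of the marginal cost that arises within flats.

**Proposition 1 (Limiting regrets).** *Suppose $P\in\mathcal M$ and Assumptions 1 and 2 hold. Then $nR(\hat w^{\cdot})\xrightarrow{d}\mathbb G^{\cdot}$ for each approach, where*
$$\mathbb G^{SAA}=\frac{\sigma^2N^2}{2H},\qquad \mathbb G^{IEO}=\frac{\sigma^2\,\Pi(N)^2}{2H},$$
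$$\mathbb G^{ETO}=\frac1{2H}\Big(\sigma\sqrt{1-\gamma}\,N+\sum_j\int\hat B_j\,d\mu_j\Big)^2.$$
*Here the $B_j$ are independent bridges, independent of $N$, and $\Pi$ is the projection onto the closed cone generated by $\mathcal W-w^*$.*

All proofs are in Appendix B.

## 4. Main Results

**Theorem 1 (Reversed stochastic ordering).** *Suppose $P\in\mathcal M$ and Assumptions 1 and 2 hold. Then*
$$\mathbb G^{IEO}\ \preceq_{st}\ \mathbb G^{SAA}\ \preceq_{st}\ \frac{\sigma^2}{2H}\Big(\sqrt{1-\gamma}\,N+\sqrt\gamma\,Y\Big)^2\ \preceq_{st}\ \mathbb G^{ETO}.\tag{2}$$
*If $\gamma=0$, then $\mathbb G^{ETO}$ and $\mathbb G^{SAA}$ have the same law. If $\gamma>0$, then*
$$\mathbb P(\mathbb G^{ETO}>x)>\mathbb P(\mathbb G^{SAA}>x)\quad\text{for every }x>0.$$
*For the newsvendor cost, the last relation in (2) is an equality in law.*

The same correct information therefore has opposite effects in the two model-based approaches. To first order, it can only help IEO and can only hurt ETO.

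**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\mathbb E[\mathbb G^{ETO}]\ge(1+\gamma/2)\,\mathbb E[\mathbb G^{SAA}].$$
*If $P$ is uniform on $[0,1]$, then $\gamma=1$ and $\mathbb E[\mathbb G^{IEO}]=\frac12\mathbb E[\mathbb G^{SAA}]$.*

For the newsvendor with uniform demand, all three limits are explicit. In units of $\sigma^2/(2H)$ they are as follows.

| Approach | Limit $\mathbb G$ | Mean | $\mathbb P(\mathbb G>1)$ | $\mathbb P(\mathbb G>4)$ |
|---|---|---|---|---|
| IEO | $(N^+)^2$ | 1/2 | 0.159 | 0.023 |
| SAA | $N^2$ | 1 | 0.317 | 0.046 |
| ETO | $Y^2$ | 3/2 | 0.484 | 0.079 |

Here $\mathrm{Var}(Y)=\frac32-\frac{32}{9\pi}\approx0.37$, so comparing the variances of the decisions would wrongly favor ETO over SAA.

**Proof outline.** Because $\hat F_n\ge F_n$, ETO shifts the SAA decision downward. This does not order the regrets, since the shift helps on samples where SAA is much too high. The main step is a distributional inequality.

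**Lemma 1 (Point masses are extremal).** *Let $\psi$ be bounded and nonincreasing on $(0,1)$, with variance $s^2$ under the uniform law, and let $\mu=-d\psi$. Then*
$$\int\hat B\,d\mu\ \succeq_{st}\ sY,$$
*with equality in law if $\mu$ is a point mass.*

Averaging $\psi$ over any subinterval gives a Gaussian lower bound on $\int\hat B\,d\mu$. The next lemma controls the correlations between these bounds. For a nondegenerate interval $I$, let $\bar\psi_I$ be the mean of $\psi$ on $I$, and put
$$e_I:=(\psi-\bar\psi_I)\mathbf 1_I,\qquad \Delta_I:=\int e_I^2 .$$
Write $I\vee J$ for the smallest interval containing $I$ and $J$.

**Lemma 2.** *If $\psi$ is bounded and nonincreasing, then*
$$\Delta_{I\vee J}\int e_Ie_J\le\Delta_I\Delta_J,$$
*with equality if one interval contains the other.*

Lemma 2 lets us label intervals by points of a quadrant so that the normalized bounds are less correlated than a sum of two independent Brownian motions. Slepian's inequality then gives exactly the law of $Y$.

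**Verifying assumptions.** Assumption 1 holds for $c(w,z)=\ell(w-z)$ with any finite convex $\ell$. For the newsvendor cost $h(w-z)^++b(z-w)^+$ with $h,b>0$, we have $\psi_w(z)=(h+b)\mathbf 1\{z\le w\}-b$, and Assumption 2 holds if $f$ is continuous at $w^*$. The ordering passes to multi-product problems with separable costs and independent, separately modeled demands, because $\preceq_{st}$ is preserved by independent sums.

The uniform law is only a normalization. After an increasing change of variable in $z$, the model says that the likelihood ratio of $P$ to a known continuous benchmark is nonincreasing. The uniform case is then the case in which the benchmark is right.

## 5. Generalizations to Arbitrary Estimators

One may hope to restore the advantage of ETO by debiasing or smoothing the MLE. Call $\tilde P_n$ an *estimator in the model* if it is a function of the data that takes values in $\mathcal M$ and does not depend on the cost.

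We test such estimators on the costs $c(w,z)=\frac12(w-u(z))^2$, where $u$ is bounded and nondecreasing and $\mathrm{Var}_P(u)>0$. These satisfy Assumptions 1 and 2, and the optimal decision under $Q$ is $Qu$. The worst-case loss relative to SAA is
$$\rho(\tilde P_n):=\sup_{P\in\mathcal M,\ u}\frac{\mathbb E[R(\tilde P_nu)]}{\mathbb E[R(\hat w^{SAA})]}=\sup_{P\in\mathcal M,\ u}\frac{n\,\mathbb E(\tilde P_nu-Pu)^2}{\mathrm{Var}_P(u)}.$$

**Theorem 2 (The price of estimating first).** *There are absolute constants $C_1,C_2>0$ such that, for all large $n$,*
$$C_1\log n\ \le\ \inf_{\tilde P_n}\rho(\tilde P_n)\ \le\ \rho(\hat P_n)\ \le\ C_2\log n,$$
*where the infimum is over all estimators in the model.*

For these costs, IEO projects $P_nu$ onto an interval containing $Pu$, so its regret never exceeds that of SAA. Theorem 2 thus separates IEO from every ETO method by an unbounded factor, with no misspecification. It also shows that the MLE is optimal among ETO methods up to a constant.

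The lower bound quantifies the familiar fact that an estimator confined to a set is biased at its boundary. Concavity imposes an inequality at each of order $\log n$ scales, and one monotone function can collect the biases from all of them.

## 6. Generalizations to Multivariate Uncertainty

Now let $z\in[0,1]^d$ with $d\ge2$. Let $\mathcal M_d$ consist of the distributions whose density is nonincreasing in each coordinate, and let $\hat P_n$ be the MLE over $\mathcal M_d$ (see Polonik 1998). Monotonicity in Assumption 1 is now coordinatewise.

**Assumption 3 (Strong monotonicity).** There are $\kappa>0$ and a closed cube $S\subset(0,1)^d$ on which $f>0$ such that, for all $w$ near $w^*$, the function $\psi_w(z)+\kappa\sum_iz^{(i)}$ is coordinatewise nonincreasing on $S$.

For the pooled-demand cost $\ell(w-\sum_iz^{(i)})$, with $\ell$ twice continuously differentiable and strongly convex, Assumptions 1–3 hold at every $P\in\mathcal M_d$.

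**Theorem 3 (Loss of the $1/n$ rate).** *Suppose $P\in\mathcal M_d$ and Assumptions 1–3 hold. Put $r_n=\sqrt{\log n/n}$ if $d=2$, and $r_n=n^{-1/d}$ if $d\ge3$. Then the regrets of SAA and IEO are $O_P(1/n)$. On the other hand, there is $\varepsilon>0$ such that, with probability tending to one, every ETO decision has regret at least $\varepsilon r_n^2$.*

Maximum likelihood can be slow over large classes (Birgé and Massart 1993). Theorem 3 shows that here the loss reaches a single scalar decision, at each fixed distribution. The proof bounds the bias of ETO from below by a transport distance between $\hat P_n$ and the data.

## 7. Conclusions and Discussions

A correct model is not enough to make ETO preferable. Under a correct monotonicity constraint, ETO is the worst of the three approaches in first-order stochastic dominance, and no estimator in the model matches SAA uniformly. A constraint that binds at the scale of the noise is thus a second reason to integrate estimation and optimization, separate from misspecification.

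Several questions remain open. For $d=1$ and $\gamma=0$, we prove only a first-order tie between ETO and SAA. The constants in Theorem 2 do not match, and Theorem 3 has no matching upper bound. We have not treated coupled vector decisions or other shapes, such as an increasing failure rate.

## Appendix A. Existing Results Used in the Proofs

Throughout, $W$ is a standard Brownian motion.

**Fact 1 (Slepian 1962).** Let $(X_i)$ and $(X_i')$ be countable centered Gaussian families with $\mathrm{Var}(X_i)=\mathrm{Var}(X_i')$ and $\mathrm{Cov}(X_i,X_j)\le\mathrm{Cov}(X_i',X_j')$. Then, for all real $a_i$,
$$\mathbb P(X_i\le a_i\ \forall i)\le\mathbb P(X_i'\le a_i\ \forall i).$$

**Fact 2.** For $y>0$, the variable $\sup_{t\ge0}(W(t)-yt)$ is exponential with rate $2y$.

**Fact 3 (Carolan and Dykstra 2001; Ouaki and Pitman 2022, Proposition 1.2).** If $K$ is the least concave majorant of $W$ on $[0,\infty)$, then $K(1)$ has the law of $Y$.

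The transformation $B(t)=(1-t)W(t/(1-t))$ preserves order and maps affine functions onto affine functions. Consequently,
$$\hat B(t)=(1-t)K\big(t/(1-t)\big)\overset d=\sqrt{t(1-t)}\,Y.\tag{3}$$

**Fact 4 (Ajtai et al. 1984, in dual form).** There is $c_0>0$ such that, for any $k\ge1$ independent uniform points $X_i$ in the unit square,
$$\mathbb E\sup_g\sum_{i\le k}g(X_i)\ge c_0\sqrt{k\log k}.$$
The supremum is over 1-Lipschitz functions with integral zero.

## Appendix B. Proofs

### B.1. Proofs of Results in Section 3

**Proof of Proposition 1.**

**Step 1: The fitted distribution function.** By Donsker's theorem and Skorokhod's representation, we may assume that $\sqrt n(F_n-F)\to X:=B\circ F$ uniformly, almost surely. Taking least concave majorants is a contraction in the supremum norm. Hence $\sqrt n(\hat F_n-F)$ is uniformly within $o(1)$ of the continuous function
$$X_n(x):=\max_\nu\Big\{\int X\,d\nu-\sqrt n\Big(F(x)-\int F\,d\nu\Big)\Big\},$$
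where $\nu$ ranges over probability measures on $[0,1]$ with mean $x$.

The penalty is nonnegative, and it vanishes exactly when $F$ is affine on the convex hull of the support of $\nu$. By weak compactness, $X_n(x)$ decreases to the maximum of $\int X\,d\nu$ over such $\nu$. The limit $\hat X$ is therefore $X$ replaced, on each flat, by its least concave majorant on that flat. Where $f=0$, both functions vanish.

The function $\hat X$ is continuous, because $X$ is uniformly continuous and the flats have summable lengths. By Dini's theorem, $\sqrt n(\hat F_n-F)\to\hat X$ uniformly.

**Step 2: The decisions.** Let $(Q_n,V)$ be either $(P_n,X)$ or $(\hat P_n,\hat X)$. Let $\nu_w:=-d\psi_w$ on $(0,1)$. Fix a rational $t$ and put $w_n=w^*+t/\sqrt n$. Integration by parts gives, almost surely,
$$\sqrt n\,Q_n\psi_{w_n}=\sqrt n\,m(w_n)+\int\sqrt n\,(F_{Q_n}-F)\,d\nu_{w_n}.$$
For large $n$, the mass of $\nu_{w_n}$ is at most $\psi_{w^*+1}(0)-\psi_{w^*-1}(1)$. Monotonicity in $w$ also gives $P|\psi_{w_n}-\psi_{w^*}|=|m(w_n)|\to0$.

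Let $[0,\bar z]$ be the support of $P$, and let $g$ be smooth with compact support in $(0,\bar z)$. Since $f$ is bounded below on that support,
$$\int g\,d\nu_{w_n}=\int g'\psi_{w_n}\to\int g\,d\nu_{w^*}.$$
The function $V$ is a uniform limit of such $g$, so
$$\sqrt n\,Q_n\psi_{w_n}\to Ht+\xi,\qquad \xi:=\int V\,d\nu_{w^*}.$$
Now $Q_n\psi_w$ is the right derivative of the convex function $v(\cdot,Q_n)$. Hence minimizers exist for large $n$, and all of them satisfy $\sqrt n(\hat w-w^*)\to-\xi/H$. Since $R(w)=\int_{w^*}^wm\sim\frac H2(w-w^*)^2$, we obtain $nR(\hat w)\to\xi^2/(2H)$.

**Step 3: The law of $\xi$.** For SAA, $\xi\sim N(0,\sigma^2)$ by the central limit theorem. Let $\bar X$ be $X$ with its graph replaced by the chord on each flat. On $I_j$,
$$X(x)-\bar X(x)=\sqrt{P(I_j)}\,B_j\Big(\frac{x-a_j}{b_j-a_j}\Big),$$
where the $B_j$ are independent bridges, independent of $\bar X$. With $N_0:=\int\bar X\,d\nu_{w^*}$, this gives
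$$\xi^{SAA}=N_0+\sum_j\int B_j\,d\mu_j,\qquad\xi^{ETO}=N_0+\sum_j\int\hat B_j\,d\mu_j .$$
Since $\int B_j\,d\mu_j$ has variance $\sigma_j^2$, the centered Gaussian $N_0$ has variance $(1-\gamma)\sigma^2$.

**Step 4: IEO.** Suppose $w_0<w<w_1$, where $w_i$ is optimal under $Q_i\in\mathcal M$. Then $Q_0\psi_w\ge0\ge Q_1\psi_w$. Some mixture $Q\in\mathcal M$ therefore has $Q\psi_w=0$, so $w\in\mathcal W$. Thus $\mathcal W$ is a closed interval containing $w^*$.

By convexity, $\hat w^{IEO}$ is the projection onto $\mathcal W$ of an SAA minimizer. The stated limit follows from Step 2. ∎

### B.2. Proofs of Results in Section 4

**Proof of Lemma 2.** If $J\subset I$, then $\int e_Ie_J=\Delta_J$ and equality holds. If the interiors are disjoint, the left side is zero.

Otherwise, by symmetry, $I=A_1\cup A_2$ and $J=A_2\cup A_3$ for consecutive intervals $A_i$ of lengths $l_i>0$. Put $l=l_1+l_2+l_3$, $d_i=\Delta_{A_i}$, and
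$$p=\bar\psi_{A_1}-\bar\psi_{A_2}\ge0,\qquad q=\bar\psi_{A_2}-\bar\psi_{A_3}\ge0.$$
Splitting each quantity into within-interval and between-interval parts gives
$$\begin{aligned}
\Delta_I&=d_1+d_2+k_1, & k_1&=\frac{l_1l_2p^2}{l_1+l_2},\\
\Delta_J&=d_2+d_3+k_2, & k_2&=\frac{l_2l_3q^2}{l_2+l_3},\\
\textstyle\int e_Ie_J&=d_2-k_3, & k_3&=\frac{l_1l_2l_3\,pq}{(l_1+l_2)(l_2+l_3)},\\
\Delta_{I\vee J}&=d_1+d_2+d_3+k_4,\quad & k_4&=\frac{l_1l_2p^2+l_2l_3q^2+l_1l_3(p+q)^2}{l}.
\end{aligned}$$
Hence
$$\Delta_I\Delta_J-\Delta_{I\vee J}\int e_Ie_J=d_1d_3+d_1(k_2+k_3)+d_3(k_1+k_3)+\Lambda(d_2),$$
where $\Lambda(x):=(x+k_1)(x+k_2)-(x-k_3)(x+k_4)$ is affine in $x$. It suffices to show that $\Lambda(d_2)\ge0$.

On $A_2$ we have $\bar\psi_{A_3}\le\psi\le\bar\psi_{A_1}$. As in Bhatia and Davis (2000),
$$0\le\int_{A_2}(\bar\psi_{A_1}-\psi)(\psi-\bar\psi_{A_3})=l_2pq-d_2 .$$
So $d_2\in[0,x_0]$, where $x_0:=l_2pq$. Clearly $\Lambda(0)\ge0$. With $m_1=l_1(p+q)+l_2q$ and $m_2=l_3(p+q)+l_2p$, we have
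$$x_0+k_1=\frac{l_2p\,m_1}{l_1+l_2},\qquad x_0+k_2=\frac{l_2q\,m_2}{l_2+l_3},$$
$$x_0-k_3=\frac{l_2^2\,l\,pq}{(l_1+l_2)(l_2+l_3)},\qquad x_0+k_4=\frac{m_1m_2}{l}.$$
Thus $\Lambda(x_0)=0$, and $\Lambda\ge0$ on $[0,x_0]$. ∎

**Proof of Lemma 1.** The equality case is (3). For the inequality, put $T=\int\hat B\,d\mu$. Both $T$ and $s^2=\iint(t\wedge t'-tt')\,\mu(dt)\mu(dt')$ are continuous under weak convergence of $\mu$, and $\preceq_{st}$ is closed under weak limits. We may therefore assume that $\psi$ is continuous and strictly decreasing on $[0,1]$. We normalize so that $\int\psi=0$ and $\int\psi^2=1$.

Write $B(t)=W(t)-tW(1)$ and $Z(g)=\int_0^1g\,dW$. For bounded nonincreasing $g$ with integral zero, $Z(g)=\int B\,(-dg)$. In particular, $N:=Z(\psi)$ is standard normal and $T\ge N$.

**Step 1: A Gaussian lower bound for each interval.** The function $\psi-e_I$ is nonincreasing and has integral zero. Since $B\le\hat B$,
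$$N-Z(e_I)\le\int(\psi-e_I)\hat B'=T-\int e_I\hat B'\le T.\tag{4}$$
The last step is Chebyshev's integral inequality for the nonincreasing functions $\psi$ and $\hat B'$ on $I$.

Define
$$\zeta_I:=N-Z(e_I)/\Delta_I,\qquad \tau(I):=1/\Delta_I-1.$$
Since $\int e_I\psi=\Delta_I$, the family $(\zeta_I)$ is uncorrelated with $N$, and hence independent of it. By Lemma 2,
$$\mathrm{Cov}(\zeta_I,\zeta_J)=\frac{\int e_Ie_J}{\Delta_I\Delta_J}-1\le\tau(I\vee J),\tag{5}$$
with equality for nested intervals. In particular, $\mathrm{Var}(\zeta_I)=\tau(I)$.

Fix $x>0$ and put $y=x-N$. By $T\ge N$ and (4), the event $T\le x$ implies
$$y\ge0\quad\text{and}\quad\zeta_I\le x+y\,\tau(I)\ \text{ for all }I.\tag{6}$$

**Step 2: Labeling the intervals.** Let $I$ and $J$ have overlapping interiors. Expanding a variance and using (5),
$$\begin{aligned}
0&\le\mathrm{Var}(\zeta_{I\cap J}+\zeta_{I\cup J}-\zeta_I-\zeta_J)\\
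&=\tau(I\cap J)-\tau(I)-\tau(J)-\tau(I\cup J)+2\,\mathrm{Cov}(\zeta_I,\zeta_J)\\
&\le\tau(I\cap J)+\tau(I\cup J)-\tau(I)-\tau(J).
\end{aligned}\tag{7}$$
For $I=[a,b]$, put
$$\alpha(I):=\tau([a,1]),\qquad\beta(I):=\tau([a,b])-\tau([a,1]).$$
Neither label increases when $I$ is enlarged. For $\alpha$, and for $\beta$ as a function of $b$, this holds because $\Delta_I$ increases with $I$. For $\beta$ as a function of $a$, apply (7) to $[a,b]$ and $[a',1]$ with $a<a'<b$.

The labels cover $[0,\infty)^2$. Indeed, $\alpha$ runs continuously from $0$ to $\infty$ as $a$ goes from $0$ to $1$. For fixed $a$, $\beta$ does the same as $b$ decreases from $1$ to $a$.

For each rational pair $(\alpha,\beta)$ in the quadrant, choose an interval with these labels. Its variable $\zeta_I$ has variance $\alpha+\beta$. For two chosen intervals, (5) gives
$$\mathrm{Cov}(\zeta_I,\zeta_J)\le\alpha(I\vee J)+\beta(I\vee J)\le\min\{\alpha(I),\alpha(J)\}+\min\{\beta(I),\beta(J)\}.$$
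The right side is the covariance function of $W_1(\alpha)+W_2(\beta)$, for independent Brownian motions $W_1$ and $W_2$.

**Step 3: Comparison.** Condition on $N=x-y$ with $y>0$. By (6) and Facts 1 and 2,
$$\begin{aligned}
\mathbb P(T\le x\mid N=x-y)&\le\mathbb P\Big(\sup_{\alpha}(W_1(\alpha)-y\alpha)+\sup_\beta(W_2(\beta)-y\beta)\le x\Big)\\
&=1-(1+2xy)e^{-2xy}.
\end{aligned}$$
Integrate against $\phi(x-y)$ over $y>0$, using $\phi(x-y)e^{-2xy}=\phi(x+y)$. This gives
$$\mathbb P(T\le x)\le\Phi(x)-\bar\Phi(x)-2x\big(\phi(x)-x\bar\Phi(x)\big).$$
By (1), the right side is $\mathbb P(Y\le x)$. ∎

**Proof of Theorem 1.** Since $|\Pi(N)|\le|N|$, Proposition 1 gives $\mathbb G^{IEO}\preceq_{st}\mathbb G^{SAA}$.

**Step 1: Combining the flats.** We claim that, for independent copies $Y_1,Y_2$ of $Y$ and $a,b\ge0$,
$$aY_1+bY_2\succeq_{st}\sqrt{a^2+b^2}\,Y.\tag{8}$$
By (3), the variable $aK(1)+bK(r)/\sqrt r$ has the form $\int\hat B\,d\mu$ for a two-point measure $\mu$. For this measure,
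$$s^2=\mathrm{Var}\big(aW(1)+bW(r)/\sqrt r\big)\ge a^2+b^2.$$
By Lemma 1, the variable dominates $\sqrt{a^2+b^2}\,Y$.

Brownian scaling is the shift of the stationary Ornstein–Uhlenbeck process $e^{-t/2}W(e^t)$, which is mixing. Hence $(K(1),K(r)/\sqrt r)\xrightarrow{d}(Y_1,Y_2)$ as $r\to\infty$. This proves (8).

Let $T:=\sum_j\int\hat B_j\,d\mu_j$. Its terms are independent and nonnegative. Applying Lemma 1 and (8) to the finite partial sums, and passing to the limit, gives $T\succeq_{st}\sigma\sqrt\gamma\,Y$.

**Step 2: Adding the Gaussian part.** Fix $x>0$ and let $\pi(t):=\mathbb P(|\sigma\sqrt{1-\gamma}\,N+t|>x)$. This function is even and nondecreasing on $[0,\infty)$. By Step 1 and (1),
$$\mathbb E\,\pi(T)\ge\mathbb E\,\pi(\sigma\sqrt\gamma\,Y)\ge\mathbb E\,\pi(\sigma\sqrt\gamma\,|N|)=\mathbb P(\sigma|N|>x).$$
Together with Proposition 1, this proves (2).

If $\gamma=1$, the second inequality is strict by (1). If $0<\gamma<1$, it is strict by (1) and the strict monotonicity of $\pi$. If $\gamma=0$, then $T=0$.

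For the newsvendor cost, at most one $\mu_j$ is nonzero, and it is a point mass. Hence $T\overset d=\sigma\sqrt\gamma\,Y$. ∎

**Proof of Corollary 1.** The first claim follows from (2) and $\mathbb E[Y^2]=3/2$.

Let $P$ be uniform, so that $\gamma=1$. Every $Q\in\mathcal M$ is stochastically smaller than $P$. Thus $Q\psi_w\ge m(w)>0$ for $w>w^*$, and $w^*=\max\mathcal W$.

Now let $Q$ have density $2(1-z)$. Then $Q\psi_{w^*}>0$ because $\sigma>0$, and $|Q\psi_w-Q\psi_{w^*}|\le2|m(w)|$. For $w$ slightly below $w^*$, we get $Q\psi_w>0>P\psi_w$, so $w$ is optimal under a mixture of $Q$ and $P$. Hence $\Pi(N)=\min(N,0)$, whose second moment is $1/2$. ∎

### B.3. Proofs of Results in Section 5

**Proof of Theorem 2.** Steps 1–3 prove the lower bound, and Steps 4–5 prove the upper bound.

**Step 1: A multiscale family.** Let $t_j=3^{-j}$ for $1\le j\le k$, where $k$ is the largest integer with $nt_k\ge100$. Put $\epsilon_j=(nt_j)^{-1/2}$, so that $2\sum_j\epsilon_j<\log2$. For $\theta\in\{0,1,2\}^k$, let $P_\theta\in\mathcal M$ have density
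$$f_\theta(z)\propto\exp\Big(\sum_j\theta_j\epsilon_j\mathbf 1\{z\le t_j\}\Big).$$
Then $1/2\le f_\theta\le2$. Define
$$\lambda_j:=t_j^{-1/2}\big(2\cdot\mathbf 1_{[0,t_j]}-\mathbf 1_{[0,t_j/2]}-\mathbf 1_{[0,3t_j/2]}\big).$$
Since $\tilde P_n$ has a concave distribution function, $\delta_j:=2\sqrt n\,\tilde P_n\lambda_j\ge0$. Its target is
$$\eta_j(\theta):=2\sqrt n\,P_\theta\lambda_j=\frac{f_\theta(t_j-)-f_\theta(t_j+)}{\epsilon_j}.$$
The target is $0$ if $\theta_j=0$, at least $1/2$ if $\theta_j=1$, and at most $4$ if $\theta_j=2$. Write $b_j(\theta):=\mathbb E_\theta\delta_j-\eta_j(\theta)$ for the bias.

**Step 2: Bias at each scale.** Fix $j$ and the other coordinates of $\theta$. Let $f_0,f_1,f_2$ be the densities for $\theta_j=0,1,2$, and let $p\le2t_j$ be the mass of $[0,t_j]$ under $f_1$. Comparing normalizing constants gives
$$\frac{f_1^2}{f_0f_2}=1+p(1-p)(e^{\epsilon_j}+e^{-\epsilon_j}-2)\le1+\frac4n .$$
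Because $\delta_j\ge0$, the Cauchy–Schwarz inequality for the product densities yields
$$\mathbb E_1\delta_j\le e^2\big(\mathbb E_0\delta_j\cdot\mathbb E_2\delta_j\big)^{1/2}.$$
If all three biases were at most $10^{-3}$ in absolute value, we would get $0.499\le e^2\sqrt{0.004001}<0.47$, which is false. Averaging over $\theta$, we find one $\theta$ with $\sum_j|b_j(\theta)|\ge k/3000$.

**Step 3: Collecting the biases.** For this $\theta$, group the indicators by sign to write $\sum_j\mathrm{sign}(b_j(\theta))\lambda_j=u_1-u_2$. Here $u_1$ and $u_2$ are nondecreasing, and
$$|u_i|\le2\sum_jt_j^{-1/2}\mathbf 1_{[0,3t_j/2]}.$$
Hence $P_\theta u_i^2\le12\sum_{j,j'}3^{-|j-j'|/2}\le48k$. By the definition of $\rho$,
$$\frac k{3000}\le2\sqrt n\,\mathbb E_\theta\big[(\tilde P_n-P_\theta)(u_1-u_2)\big]\le4\sqrt{48k\,\rho(\tilde P_n)}.$$
Since $k$ has order $\log n$, the lower bound follows.

**Step 4: Reduction to uniform data.** Normalize $Pu=0$ and $Pu^2=1$, and put $\chi=u\circ F^{-1}$. Let $U_n$ be the empirical distribution function of the uniform variables $F(z_i)$. Let $\hat U_n$ be its least concave majorant, and put $D:=\hat U_n'-1$.

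The function $\hat U_n\circ F$ is a concave majorant of $F_n$, so $F_n\le\hat F_n\le\hat U_n\circ F$. As $u$ is monotone, $\hat P_nu$ lies between $P_nu$ and $\int\chi\hat U_n'=\int\chi D$. It remains to show that $\mathbb E(\int\chi D)^2=O(\log n/n)$, uniformly over $\int\chi^2=1$.

**Step 5: Martingale bounds.** The quantity $n\int D^2$ has order $\log n$ in probability (Groeneboom and Pyke 1983). Its mean is infinite, so we treat the origin separately.

If $t$ lies in a maximal linear piece $(a,b)$ of $\hat U_n$, concavity gives
$$\frac{1-U_n(a)}{1-a}\le\hat U_n'(t)\le\frac{U_n(b)}b .$$
The process $(1-U_n(s))/(1-s)$ is a martingale, and $U_n(s)/s$ is a reverse martingale. By Doob's $L^2$ inequality,
$$\mathbb E D(t)^2\le\frac4{nt}+\min\Big\{1,\frac4{n(1-t)}\Big\}.$$
By Cauchy–Schwarz, $\mathbb E(\int_{1/n}^1\chi D)^2\le(8\log n+1)/n$.

For $t\le1/n$, we use $|D(t)|\le A(t):=\sup_{t\le s\le1}U_n(s)/s$. Doob's inequality gives $\mathbb EA(t)^2\le8/(nt)$. For $s<t$, we have $A(s)\le(t/s)A(t)$. Conditionally on $U_n$ restricted to $[t,1]$, the maximal inequality bounds the probability of $A(s)>xA(t)$ by $1/x$, for $x\ge1$. Hence
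$$\mathbb E[A(s)A(t)]\le\frac{8\,(1+\log(t/s))}{nt}.$$
Substituting $s=xt$ and using $\int|\chi(xt)\chi(t)|\,dt\le x^{-1/2}$, we obtain
$$\mathbb E\Big(\int_0^{1/n}\chi D\Big)^2\le\frac{16}n\int_0^1\Big(1+\log\frac1x\Big)x^{-1/2}\,dx=\frac{96}n .$$
The two ranges together prove the upper bound. ∎

### B.4. Proofs of Results in Section 6

**Proof of Theorem 3.** Uniformly for $w$ near $w^*$, the variable $P_n\psi_w$ has mean $m(w)$ and variance $O(1/n)$. Chebyshev's inequality at $w^*\pm t/\sqrt n$ gives $\hat w^{SAA}-w^*=O_P(n^{-1/2})$. Since $\mathcal M_d$ is convex, Step 4 of the proof of Proposition 1 gives the same for IEO. Both regrets are therefore $O_P(1/n)$.

**Step 1: A transport bound.** Let $\hat f_n$ be the density of the MLE, and let $u$ be bounded and coordinatewise nonincreasing. For $t\ge0$, the density proportional to $\hat f_ne^{tu}$ lies in the model. Differentiating its log-likelihood at $t=0$ gives $\hat P_nu\ge P_nu$.

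If $g$ is 1-Lipschitz and vanishes outside $S$, Assumption 3 lets us take $u=\psi_w+\kappa g$. Therefore, for $w$ near $w^*$,
$$\hat P_n\psi_w\ge P_n\psi_w+\kappa D_n,\qquad D_n:=\sup_g(P_n-\hat P_n)g.\tag{9}$$
We show that $D_n\ge c_1r_n$ with probability tending to one, for some $c_1>0$. Every density in the model is at most $1/\prod_iz^{(i)}$, and hence at most a constant $M$ on $S$.

**Step 2: The case $d\ge3$.** Let $S'$ be the cube concentric with $S$ and of half its side. Put $\eta=\epsilon n^{-1/d}$ and
$$g(z)=\big(\eta-\mathrm{dist}(z,\{z_1,\dots,z_n\}\cap S')\big)^+.$$
For large $n$, this function vanishes outside $S$. Moreover, $P_ng\ge\eta P_n(S')$ and $\hat P_ng\le\eta M(2\epsilon)^d$. Choosing $\epsilon$ with $M(2\epsilon)^d<P(S')/2$ proves the claim.

**Step 3: The case $d=2$.** Divide $S$ into $k^2$ square cells of side $s$, where $k=\lceil n^{1/3}\rceil$. Let $\mathcal G$ consist of the 1-Lipschitz functions that vanish outside $S$ and on cell boundaries, and integrate to zero on each cell. These satisfy $|g|\le s$.

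For a density in the model, the oscillations over the cells sum to at most $2kM$, by telescoping along diagonals. Averaging the density over each cell therefore changes it by $O(s)$ in $L^1$. It follows that $\sup_{\mathcal G}|\hat P_ng|=O(s^2)=o(r_n)$.

Put $V_n:=\sup_{\mathcal G}P_ng$. Changing one observation changes $V_n$ by at most $2s/n$, so $\mathrm{Var}(V_n)\le2s^2/n$ by the Efron–Stein inequality. It thus suffices to bound $\mathbb EV_n$ below by a positive multiple of $r_n$. By a maximal coupling of the samples, averaging $f$ over each cell changes $\mathbb EV_n$ by $O(s^2)$. We may therefore assume that $f$ is constant on each cell.

In a cell $C$, let $C'$ be the concentric square of side $s/2$, and let $n_C$ be the number of observations in $C'$. Apply Fact 4 on $C'$. It gives a 1-Lipschitz function $g_C$ with integral zero, depending only on those observations, whose sum over them has expectation at least $(c_0s/4)\,\mathbb E\sqrt{n_C\log n_C}$.

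Since $|g_C|\le s$, we can extend $g_C$ to an $L$-Lipschitz function on $C$ that vanishes on $\partial C$ and integrates to zero on $C\setminus C'$, with $L$ an absolute constant. To do so, take a Lipschitz extension, multiply it by a cutoff, and subtract a multiple of a fixed bump supported in $C\setminus C'$. Given the observations in $C'$, those in $C\setminus C'$ are uniform there, so they contribute zero in expectation.

The function $\sum_Cg_C/L$ lies in $\mathcal G$, and each $n_C$ is binomial with mean of order $ns^2\asymp n^{1/3}$. Thus
$$\mathbb EV_n\ge\frac{c_0s}{4Ln}\sum_C\mathbb E\sqrt{n_C\log n_C}\asymp\frac{sk^2}n\sqrt{ns^2\log n}\asymp r_n .$$

**Step 4: The decision.** Let $w_n=w^*-\epsilon'r_n$ with $\epsilon'=\kappa c_1/(2H)$. Since $\sqrt n\,r_n\to\infty$, we have $P_n\psi_{w_n}=-H\epsilon'r_n+o_P(r_n)$. By (9), $\hat P_n\psi_{w_n}>0$ with probability tending to one.

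On that event, every ETO decision is at most $w_n$. By convexity, its regret is at least $R(w_n)\sim H\epsilon'^2r_n^2/2$. ∎
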